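\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\Qt}{\mathcal Q_{\otimes}}
\newcommand{\Qc}{\mathcal Q_{\mathrm{co}}}
\newcommand{\M}{\mathsf M}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\claim}[1]{\medskip\noindent\underline{Claim:} #1\par\smallskip}

\title{Classical multi-network correlations with equal-marginal sources:\\ Tsirelson's problem and the limits of inflation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

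\begin{abstract}
We study classical networks in which agents reuse strategies and in which a source may emit two values with an unknown joint distribution, provided that all values from one alphabet have the same marginal. Consider symmetric sources and one agent with two inputs who is questioned twice. We prove that the correlation coefficients of her answers, taken over all finite answer sets and up to closure, are exactly the tensor-product quantum correlations of a two-outcome Bell experiment, marginal terms included. The coefficients allowed by all levels of classical inflation are, in the same sense, exactly the commuting-operator correlations. Using $\mathrm{MIP}^*=\mathrm{RE}$, we deduce that inflation is incomplete for these networks and that no computable hierarchy can replace it. With a fixed number of answers and a variable number of source types, optimal scores cannot be approximated within a fixed constant.

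We also locate the threshold. Call an alphabet branching if it carries at least three unknown source types, an asymmetric source counting twice. Inflation converges in all scenarios built from given source types and strategies, for all finite outcome sets, if and only if no strategy has two inputs from branching alphabets. Finally, uncomputability persists with ordinary shared randomness if scores are conditioned on heralding events that may be arbitrarily rare and that satisfy an observable independence condition.
\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Causal compatibility.}
Given some statistics and a network of independent sources and agents, one would like to know whether the network can produce the statistics. For classical sources this question is well behaved. The hidden variables can be taken to have bounded cardinality \cite{RGW}, so that compatibility is decidable. For quantum sources, even the optimal score in a Bell experiment cannot be approximated by an algorithm. This is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}. It also settles Tsirelson's problem \cite{Tsi,Fritz}: tensor-product correlations do not approximate all commuting-operator correlations.

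A classical explanation is often required to use the same mechanism in several places. Identical devices in networks were studied in \cite{BG,William}. Gitton \cite{Gitton} introduced \emph{multi-network scenarios}, in which one collection of strategies has to explain several experiments at once. There, each source sends one uniformly random number to all of its agents.

\paragraph{Methods.}
The general tool for proving incompatibility is inflation \cite{WSF}, which turns the possibility of copying classical information into linear programs. Navascu\'es and Wolfe \cite{NW} proved that these programs detect every incompatible distribution. Gitton \cite{Gitton} recast them as postselected inflation and extended the convergence theorem to multi-network scenarios. Inflation has since certified the non-classicality of the Elegant Joint Measurement, and its completeness has been interpreted as saying that copyable information always has a classical causal explanation \cite{GR}. For the quantum version of the method, see \cite{QInf,XKR}.

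Two limitations are pointed out in \cite[Section 4]{Gitton}. The framework does not handle sources whose distributions are constrained or change with the context. Nor does it address networks with more than two layers, which may be more general once strategies are reused.

\paragraph{Objectives.}
We treat a simple constraint on context-dependent sources. A source may correlate its two outputs in an unknown way, but each output must have the same marginal, whichever source it comes from. An agent then cannot infer her position from her inputs, which is the premise of the Correlated Sleeper task of \cite{Gitton}. Equivalently, up to closure, one adds a layer of unknown \emph{reversible} gates between the usual sources and the agents. The models remain classical and all hidden values can be copied. We prove the following.
\begin{itemize}
\item For the Correlated Sleeper with unknown symmetric sources, unbiased one-bit answers give the Bell-local polytope. Arbitrary finite answer sets give, up to closure, the tensor-product quantum set, while inflation gives the commuting-operator set (Theorem~\ref{th:quantum}). For correlation coefficients, the completeness of classical inflation is thus Tsirelson's problem.
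\item With a fixed number of answers and a variable number of source types, the Sleeper's optimal score cannot be approximated within a fixed constant (Theorem~\ref{th:uncomputable}).
\item Inflation converges for all scenarios over given source types and strategies exactly when no strategy has two branching inputs. Otherwise there is a fixed list of two-agent networks that has no computable convergent hierarchy, the number of outcomes being part of the input (Theorems~\ref{th:convergence} and~\ref{th:nonconvergence}).
\item The equal-marginal assumption can be traded for heralding together with an observable independence condition. This gives uncomputability of conditional scores within the original scenarios of \cite{Gitton} (Theorem~\ref{th:herald}).
\end{itemize}
The convergence theorems of \cite{NW,Gitton} concern unconditioned statistics and ordinary sources, and are not affected. Our impossibility results use $\mathrm{MIP}^*=\mathrm{RE}$ with constant answer size \cite{DFN}. Theorems~\ref{th:convergence} and~\ref{th:quantum} do not.

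\paragraph{Related ideas.}
Exact inequalities between homomorphism densities \cite{HN} and implications between conditional independences \cite{Li} are undecidable. These are statements about exact constraints, and homomorphism densities can still be optimized to any accuracy. The closest results on approximation are those of Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}. They obtain uncomputable optimization problems over permutations, by testing equalities between the permuted points and using a strengthening of $\mathrm{MIP}^*=\mathrm{RE}$. Here only two finite-valued answers are observed.

Passing between unitary representations and measure-preserving actions, by Koopman operators in one direction and Gaussian actions in the other, is standard in ergodic theory. In particular, Kechris \cite{Kechris} observed that approximability of all actions of $F_2\times F_2$ by finite actions would imply Connes' embedding conjecture. The same mechanism underlies our negative results. Writing quantum correlations as inner products \cite{Tsi}, or through classical Gaussian fields \cite{Khr}, is also an old idea. Our contribution is to identify both quantum sets within a causal compatibility problem, and to determine when inflation converges.

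\paragraph{Outline.}
Section~\ref{sec:sleeper} presents the main example. Section~\ref{sec:compat} defines the scenarios. Section~\ref{sec:inflation} defines their inflation and states the convergence criterion. Section~\ref{sec:application} returns to the Sleeper. The proofs are in the appendices.

\section{The Correlated Sleeper with unknown sources}
\label{sec:sleeper}

An agent receives a left and a right input and gives an answer in $[d]=\{1,\dots,d\}$. She is questioned twice and has no memory, so she applies the same function $A$ both times. In \cite{Gitton}, one input is repeated across the two rounds and the other is drawn afresh.

We allow $k$ unknown ways of relating the rounds. They are symmetric distributions $\gamma_1,\dots,\gamma_k$ of a pair $(x,x')$, all with the same marginal $\mu$. We keep the \emph{faithful} source $\gamma_0$, for which $x'=x\sim\mu$. For $s,t\in\{0,\dots,k\}$, draw $(x,x')\sim\gamma_s$ and $(y,y')\sim\gamma_t$ independently, and record
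\begin{equation}
\label{eq:sleeper}
p_{st}(a,b)=\Pr\big[A(x,y)=a,\ A(x',y')=b\big].
\end{equation}
In each round of each experiment, the inputs have law $\mu\otimes\mu$. The task is to decide which families $p=(p_{st})$ arise from some $\mu$, $\gamma_s$ and $A$.

Assign a score $f(a)\in\R$ to each answer and put
\begin{equation}
C^f(p)_{st}=\sum_{a,b}f(a)f(b)\,p_{st}(a,b).
\end{equation}
We call $f$ \emph{standardized} for $p$ if the score of a single round has mean $0$ and variance $1$. In that case $C^f(p)$ is the table of correlation coefficients between the two rounds.

Here is an example with real-valued answers, which can be rounded with arbitrarily small loss. Let $x,y$ be standard Gaussian vectors in $\R^2$, let $A(x,y)=\langle x,y\rangle/\sqrt2$, and let source $s$ reflect its vector in the line of angle $\varphi_s$. The correlation coefficients are $c_{st}=\cos 2(\varphi_s-\varphi_t)$ for $s,t\ge1$. The angles $0,\pi/4,\pi/8,-\pi/8$ give
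\[
c_{13}+c_{14}+c_{23}-c_{24}=2\sqrt2 .
\]
This does not contradict Bell's theorem, since the scores are normalized in variance and are not bounded by $1$. The resemblance has a structural reason. The function $f\circ A$ is a vector in $L^2(\mu)\otimes L^2(\mu)$, and each source acts on one tensor factor. The faithful source acts as the identity, so it supplies the marginal terms of the Bell experiment.

\section{Causal compatibility}
\label{sec:compat}

\subsection{Network scenarios}

A \emph{signature} lists the available components. It consists of:
\begin{itemize}
\item finitely many \emph{sorts} $\sigma$, which stand for hidden alphabets;
\item for each sort, a finite set $D_\sigma$ of unknown \emph{source types}, with an involution $s\mapsto\bar s$ that exchanges the two outputs;
\item finitely many \emph{strategies} $A$, each with a list of input sorts.
\end{itemize}
Each sort also has a faithful type $0\notin D_\sigma$, with $\bar0=0$. A symmetric source has $s=\bar s$ and contributes one element to $D_\sigma$. An asymmetric source contributes two. A sort is \emph{branching} if $|D_\sigma|\ge3$.

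A \emph{network} has finitely many sources and agents. Each source has a sort, a type and two output ports. Each agent has a strategy, and each of her inputs is connected to a port of the appropriate sort. A port may feed any number of agents, but the inputs of one agent must come from distinct sources. A \emph{scenario} $\cN$ is a finite list of networks $N_\ell$, together with a finite outcome set for each strategy.

The Sleeper's signature has one sort, $k$ symmetric types and one strategy with two inputs. We write $\cS_{k,d}$ for the scenario consisting of the $(k+1)^2$ networks in \eqref{eq:sleeper}.

\subsection{Causal compatibility}

We write $\gamma\tp$ for the law of $(x',x)$ when $(x,x')\sim\gamma$.

\begin{definition}
A \emph{model} assigns a probability space $(\Omega_\sigma,\mu_\sigma)$ to each sort, and a measurable function of its inputs to each strategy. To each $s\in D_\sigma$ it assigns a probability measure $\gamma_s$ on $\Omega_\sigma^2$ such that
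\begin{equation}
\label{eq:marginals}
\text{both marginals of $\gamma_s$ equal $\mu_\sigma$},\qquad \gamma_{\bar s}=\gamma_s\tp .
\end{equation}
A faithful source emits $(x,x)$ with $x\sim\mu_\sigma$. Sampling the sources of $N_\ell$ independently gives an outcome distribution $p_\ell$. We denote by $\cL(\cN)$ the \emph{closure} of the set of lists $p=(p_\ell)_\ell$ obtained from models.
\end{definition}

With one sort and $D_\sigma=\emptyset$, this is the closure of the set studied in \cite{Gitton}. As in that work, local randomness is represented by additional faithful sources.

A model is \emph{finite reversible} if each $\Omega_\sigma$ is finite, $\mu_\sigma$ is uniform, and $\gamma_s$ is the law of $(x,\pi_sx)$ for permutations satisfying $\pi_{\bar s}=\pi_s^{-1}$. We put $\pi_0=\mathrm{id}$. The next lemma is proved in Appendix~\ref{app:models}.

\begin{lemma}
\label{lem:finite}
Finite reversible models give a dense subset of $\cL(\cN)$.
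\end{lemma}

In particular, $\cL(\cN)$ is unchanged if all hidden values are required to be uniform on $[0,1]$ and all strategies to be Riemann integrable.

\section{Postselected inflation}
\label{sec:inflation}

\subsection{Definition}

In postselected inflation, global randomness selects a table of answers, and the sources emit indices that are postselected to be distinct \cite{Gitton}. Here we must also record which gates have been applied to a value. Let
\[
\Gamma_\sigma=\langle D_\sigma\mid s\bar s=e\text{ for all }s\in D_\sigma\rangle,
\]
and identify the type $0$ with the neutral element $e$. The graph on $\Gamma_\sigma$ with edges $\{g,gs\}$ is the $|D_\sigma|$-regular tree, which explains the word ``branching''.

At level $n$, a \emph{site} of sort $\sigma$ is a pair $(\alpha,g)\in[n]\times\Gamma_\sigma$. It stands for the $\alpha$-th copy of the hidden value after the gates in $g$ have been applied. The \emph{window} consists of the sites for which $g$ has length at most $n$. A \emph{table} $T$ specifies an outcome $T_A(w)$ for each strategy $A$ and each tuple $w$ of window sites of the appropriate sorts. A \emph{symmetry} $\theta$ acts on the sites of each sort by
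\[
(\alpha,g)\mapsto(\phi(\alpha),g_\alpha g),
\]
where the permutation $\phi$ of $[n]$ and the elements $g_\alpha\in\Gamma_\sigma$ are chosen separately for each sort.

\begin{definition}[Inflation]
A list of distributions $p$ belongs to $\cI_n(\cN)$ if there is a random table $T$ with the following properties.
\begin{enumerate}
\item[(I1)] For every symmetry $\theta$, the families $(T_A(w))_{A,w}$ and $(T_A(\theta w))_{A,w}$ have the same law. Here $w$ ranges over the tuples such that both $w$ and $\theta w$ lie in the window.
\item[(I2)] Take a disjoint union of networks $N_{\ell_1},\dots,N_{\ell_m}$, with $m\le n$ and repetitions allowed. Give each source an index in $[n]$, so that sources of the same sort have distinct indices. Let a source of type $s$ and index $\alpha$ emit $(\alpha,e)$ and $(\alpha,s)$, and let the agents answer according to $T$. For every such choice, the outcomes have law $p_{\ell_1}\otimes\dots\otimes p_{\ell_m}$.
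\end{enumerate}
We put $\cI_\infty(\cN)=\bigcap_n\cI_n(\cN)$.
\end{definition}

In (I1) it suffices to consider $g_\alpha$ of length at most $2n+1$. Testing a given $p$ is therefore a finite linear program, and $\cI_n(\cN)$ is a compact semialgebraic set with a computable rational description. In fanout language, the entries of $T$ are the outcomes of the copies of the agents.

\subsection{Results}

The first two theorems are proved in Appendix~\ref{app:inflation}, and the third in Appendix~\ref{app:nonconvergence}.

\begin{theorem}[Certification]
\label{th:certification}
For every scenario and every $n$, we have $\cL(\cN)\subseteq\cI_{n+1}(\cN)\subseteq\cI_n(\cN)$.
\end{theorem}

\begin{theorem}[Convergence]
\label{th:convergence}
Suppose that each strategy of the signature has at most one input of a branching sort. Then $\cI_\infty(\cN)=\cL(\cN)$ for every scenario $\cN$. If no sort is branching, every point of $\cI_n(\cN)$ is within $O(n^{-1/2})$ of $\cL(\cN)$, with a constant depending on $\cN$.
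\end{theorem}

The hypothesis is also necessary, and this does not depend on our particular choice of inflation.

\begin{theorem}[Non-convergence]
\label{th:nonconvergence}
Suppose that some strategy of the signature has two inputs of branching sorts, equal or not. Then there is a fixed list of two-agent networks with the following property, where $\cN_d$ denotes this list with $d$ outcomes. An algorithm maps each Turing machine $\M$ to an integer $d$ and a rational linear function $\Phi$ such that
\[
\max_{\cL(\cN_d)}\Phi\ge2\quad\text{if $\M$ halts},\qquad
\max_{\cL(\cN_d)}\Phi\le1\quad\text{otherwise}.
\]
Consequently, no algorithm can list, given $d$, rational descriptions of compact semialgebraic sets whose intersection is $\cL(\cN_d)$. In particular, $\cI_\infty(\cN_d)\ne\cL(\cN_d)$ for some $d$.
\end{theorem}

For the Sleeper's signature, the scenario $\cN_d$ constructed in the proof is $\cS_{k,d}$. Thus inflation converges for $\cS_{k,d}$ for all $d$ if and only if $k\le2$.

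\section{Application: Correlated Sleeper}
\label{sec:application}

The results of this section are proved in Appendix~\ref{app:sleeper}.

\subsection{The quantum correspondence}

A Bell experiment with $k$ settings and two outcomes per party is described by a real matrix $c=(c_{st})_{0\le s,t\le k}$ with $c_{00}=1$. Its row and column $0$ contain the marginal expectations. We use three standard sets of such matrices.
\begin{itemize}
\item The \emph{local polytope} is the convex hull of the matrices $c_{st}=a_sb_t$ with $a_s,b_t\in\{\pm1\}$ and $a_0=b_0=1$.
\item $\Qt$ is the closure of the set of matrices $c_{st}=\langle\psi|U_s\otimes V_t|\psi\rangle$. Here $\psi$ is a unit vector in a tensor product of finite-dimensional Hilbert spaces, the $U_s,V_t$ are self-adjoint contractions, and $U_0=V_0=1$.
\item $\Qc$ is the set of matrices $c_{st}=\langle\psi|U_sV_t|\psi\rangle$, where these operators now act on one arbitrary Hilbert space and each $U_s$ commutes with each $V_t$.
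\end{itemize}
All three sets are compact, see \cite{Fritz}. In the last two, we may assume that $U_s^2=V_t^2=1$. Indeed, give each party an ancillary qubit in the state $|0\rangle$, and replace each observable $U$ of nonzero index by $U\otimes\sigma_z+\sqrt{1-U^2}\otimes\sigma_x$.

Let $\cK_d$ be the set of tables $C^f(p)$ with $p\in\cL(\cS_{k,d})$ and $f$ standardized for $p$. Define $\cK_d^\infty$ in the same way from $\cI_\infty(\cS_{k,d})$. For a step function $\rho:\R\to[d]$, let $p^{c,\rho}_{st}$ be the law of $(\rho(Z),\rho(Z'))$, where $Z,Z'$ are jointly Gaussian with mean $0$, variance $1$ and covariance $c_{st}$.

\begin{theorem}[Quantum correspondence]
\label{th:quantum}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] The tables $C^f(p)$ with $p\in\cL(\cS_{k,2})$, unbiased answers and scores $\pm1$ form exactly the local polytope.
\item[(b)] For every $d$, we have $\cK_d\subseteq\Qt$ and $\cK_d^\infty\subseteq\Qc$.
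\item[(c)] If $c\in\Qt$, then $p^{c,\rho}\in\cL(\cS_{k,d})$. If $c\in\Qc$, then $p^{c,\rho}\in\cI_\infty(\cS_{k,d})$.
\item[(d)] For $d\ge3$, each point of $\Qt$ is entrywise within $160/d^2$ of a point of $\cK_d$. The same holds for $\Qc$ and $\cK_d^\infty$.
\end{enumerate}
In particular,
\begin{equation}
\overline{\textstyle\bigcup_d\cK_d}=\Qt,\qquad \overline{\textstyle\bigcup_d\cK_d^\infty}=\Qc .
\end{equation}
\end{theorem}

Any $c\in\Qc\setminus\Qt$ therefore yields a counterexample to the completeness of inflation. Gaussian pairs with covariances $c_{st}$, rounded finely enough, pass every level of the hierarchy and yet lie at positive distance from all classical models. Note that the error in (d) depends neither on $k$ nor on the dimension of the quantum systems.

\subsection{The optimization problem}

A \emph{Sleeper game} $G$ specifies $k$ and $d$, a rational distribution of the pair $(s,t)$, and a rational acceptance probability for each $(s,t,a,b)$. Its value $\omega(G)$ is the maximal probability of acceptance over $p\in\cL(\cS_{k,d})$. Both the sources and the strategy are optimized.

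\begin{theorem}[Uncomputability]
\label{th:uncomputable}
There are constants $d_0\in\mathbb N$ and $\varepsilon_0>0$, and an algorithm that maps each Turing machine $\M$ to a Sleeper game $G_\M$ with $d_0$ answers, such that
\[
\omega(G_\M)\ge\tfrac12+\varepsilon_0\quad\text{if $\M$ halts},\qquad
\omega(G_\M)=\tfrac12\quad\text{otherwise}.
\]
The number $k$ of source types depends on $\M$.
\end{theorem}

Enumerating finite reversible models gives lower bounds that converge to $\omega(G)$. Distinguishing the two cases is therefore $\mathrm{RE}$-complete. It also follows that no algorithm can unpack networks with reused reversible gates into bilayer scenarios while preserving optimal scores, because in bilayer scenarios inflation gives convergent upper bounds.

\subsection{Heralded sources}

We now return to the scenarios of \cite{Gitton}, in which every source is faithful and uniform on $[0,1]$. Besides $A$, we introduce strategies $H_1,\dots,H_k:[0,1]^2\to\{0,1\}$, called \emph{heralds}. A herald \emph{clicks} when it outputs $1$. We require its click probability $\kappa_s$ to be positive, but impose no lower bound on it. We call the heralds \emph{$\delta$-balanced} if, for independent $x,x',x''$ and every $s$,
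\begin{equation}
\label{eq:balanced}
\begin{aligned}
\Pr[H_s(x,x')=H_s(x,x'')=1]&\le(1+\delta)\kappa_s^2,\\
\Pr[H_s(x',x)=H_s(x'',x)=1]&\le(1+\delta)\kappa_s^2.
\end{aligned}
\end{equation}
These are conditions on observed statistics, in the two networks of the original Correlated Sleeper. For $\delta=0$, they say that two copies of a herald that share an input click independently.

To play a Sleeper game on the pair $(s,t)$, take four independent sources $x,x',y,y'$. Feed $x,x'$ to $H_s$ and $y,y'$ to $H_t$, each pair in an independent uniformly random order. Record $A(x,y)$ and $A(x',y')$, conditioned on the heralds clicking. If $s=0$, use $x'=x$ and omit the first herald, and likewise if $t=0$. The random orders amount to averaging over at most four networks with the same click probability. Let $\omega_\delta(G)$ be the supremum, over $A$ and $\delta$-balanced heralds, of the acceptance probability computed from these conditional distributions.

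\begin{theorem}[Heralding]
\label{th:herald}
For every Sleeper game $G$ and every $\delta\ge0$,
\[
\omega(G)\le\omega_\delta(G)\le\omega(G)+2\sqrt\delta .
\]
Hence, for each fixed $\delta\le(\varepsilon_0/4)^2$, no algorithm distinguishes $\omega_\delta(G)\ge\frac12+\varepsilon_0$ from $\omega_\delta(G)\le\frac12+\frac{\varepsilon_0}2$ for all games with $d_0$ answers.
\end{theorem}

This is consistent with the convergence theorem of \cite{Gitton}, which controls absolute errors and so gives no control over statistics conditioned on arbitrarily rare events.

\section{Outlook}

With reused strategies and equal-marginal sources, passing every fanout inflation test no longer guarantees a classical explanation. The obstruction appears exactly when a strategy combines two values from branching alphabets.

\paragraph{Small examples?}
Our constants $d_0$ and $\varepsilon_0$ depend on those of \cite{DFN}, and we have not computed them. We do not know whether three answers suffice. Theorem~\ref{th:nonconvergence} fixes the networks and Theorem~\ref{th:uncomputable} fixes the number of answers. We have not proved uncomputability with both fixed.

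\paragraph{Other source constraints?}
Our criterion concerns sources with two ports, and it classifies signatures. It leaves open the classification of individual scenarios, and it does not cover sources whose joint distribution is prescribed.

\appendix

\section{Finite reversible models are sufficient}
\label{app:models}

Distances between probability measures are total variation distances, unless a norm is indicated.

\subsection{Approximation by permutations}

The following is the usual argument for approximating actions of free groups by finite actions, see \cite{Kechris}.

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Start from any model. The inputs of an agent come from distinct sources, so their law is a product of the measures $\mu_\sigma$. Measurable subsets of a product space can be approximated in measure by finite unions of rectangles. We may thus choose a finite partition of each $\Omega_\sigma$ and modify each strategy, on a set of arbitrarily small measure, so that it depends only on the cells of its inputs. By a union bound over the agents, $p$ changes arbitrarily little. Replacing points by cells makes each $\Omega_\sigma$ finite and preserves \eqref{eq:marginals}.

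For fixed finite alphabets, the measures satisfying \eqref{eq:marginals} form a rational polytope, and $p$ depends continuously on them. We may therefore assume that all probabilities are rational, with common denominator $J$.

Replace each $u\in\Omega_\sigma$ by a block of $J\mu_\sigma(u)$ points, on which the strategies act as they did on $u$. For each $s$, split this block into sets $X(s,u,v)$ of sizes $J\gamma_s(u,v)$, where $v\in\Omega_\sigma$. The sets $X(s,u,v)$ and $X(\bar s,v,u)$ have the same size. Choose mutually inverse bijections between them, taking the identity if $(s,u,v)=(\bar s,v,u)$. For fixed $s$, these bijections form a permutation $\pi_s$, and $\pi_{\bar s}=\pi_s^{-1}$. For uniform $x$, the blocks of $x$ and $\pi_sx$ have joint law $\gamma_s$.
\end{proof}

\subsection{Restoring exact marginals}

\begin{lemma}
\label{lem:repair}
Let $\nu_s$, for $s\in D_\sigma$, be probability measures on $\Omega^2$ with $\nu_{\bar s}=\nu_s\tp$. Suppose that their first marginals are within $\varepsilon$ of $\mu$. Then there are measures $\gamma_s$ satisfying \eqref{eq:marginals} with marginal $\mu$, such that each $\gamma_s$ is within $2\varepsilon$ of $\nu_s$.
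\end{lemma}

\begin{proof}
Let $m_s$ be the first marginal of $\nu_s$, so that its second marginal is $m_{\bar s}$. Let $K_s$ be the channel that keeps $x$ with probability $\frac{d(m_s\wedge\mu)}{dm_s}(x)$, and otherwise resamples it from the normalization of $(\mu-m_s)_+$. This channel maps $m_s$ to $\mu$, and in doing so resamples with probability at most $\varepsilon$. Take $\gamma_s=(K_s\otimes K_{\bar s})\nu_s$.
\end{proof}

\section{Postselected inflation: proofs}
\label{app:inflation}

\subsection{Certification}

\begin{proof}[Proof of Theorem~\ref{th:certification}]
Restricting a table to the smaller window shows that $\cI_{n+1}\subseteq\cI_n$. Since $\cI_n$ is closed, Lemma~\ref{lem:finite} reduces the other inclusion to finite reversible models.

In such a model, $x\cdot s=\pi_sx$ defines a right action of $\Gamma_\sigma$ on $\Omega_\sigma$. For each sort, draw independent uniform values $x_1,\dots,x_n$. Attach the value $x_\alpha\cdot g$ to the site $(\alpha,g)$, and define $T$ by evaluating the strategies. A symmetry replaces the $x_\alpha$ by the values $x_{\phi(\alpha)}\cdot g_\alpha$, which are again independent and uniform. This gives (I1). In (I2), the sources carry independent pairs $(x_\alpha,\pi_sx_\alpha)$, exactly as in the model.
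\end{proof}

\subsection{Convergence}

For a non-branching sort we cut out a long segment of the tree, whose boundary is negligible. A branching tree has no such piece. For those sorts we instead replace a hidden value by the list of answers that it induces.

\begin{proof}[Proof of Theorem~\ref{th:convergence}]
Let $S\ge1$ bound the number of sources in each network, and let $2S\le r\le n$. Take $p\in\cI_n(\cN)$ with random table $T$. We build a model from each value of $T$.

\emph{Non-branching sorts.} Let $F$ be the ball of radius $r$ in $\Gamma_\sigma$. It is the whole group if $|D_\sigma|\le1$, and a path with $2r+1$ vertices if $|D_\sigma|=2$. Let $\Omega_\sigma=[r]\times F$, with the uniform measure. Put $\pi_s(\alpha,g)=(\alpha,gs)$ whenever $gs\in F$, and call the remaining points \emph{exceptional} for $s$. They have measure at most $2/(2r+1)\le1/r$. If $s=\bar s$, let $\pi_s$ fix them. If $s\ne\bar s$, then $\Gamma_\sigma=\mathbb Z$, and we close the path into a cycle. In both cases $\pi_{\bar s}=\pi_s^{-1}$.

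\emph{Branching sorts.} The \emph{profile} $\tau(z)$ of a window site $z$ of sort $\sigma$ is the list of all entries $T_A(w)$ in which one input is $z$ and the other inputs lie in the alphabets just constructed. By hypothesis, all other inputs of such a strategy $A$ are non-branching. Let $\Omega_\sigma$ be the set of all possible lists. Its size is bounded by a number $R(r)$ that does not depend on $n$. For $s\in D_\sigma\cup\{0\}$, put
\[
\mu_\sigma=\frac1n\sum_{\alpha=1}^n\delta_{\tau(\alpha,e)},\qquad
\nu_s=\frac1n\sum_{\alpha=1}^n\delta_{(\tau(\alpha,e),\,\tau(\alpha,s))}.
\]

\emph{Strategies.} A strategy with a branching input looks up its answer in the profile that it receives. Any other strategy $A$ uses $T_A$.

Let $\tilde p$ be the list of outcome distributions obtained when the branching sources are drawn from the $\nu_s$. It depends on $T$. This is not yet a model, since the $\nu_s$ need not satisfy \eqref{eq:marginals}.

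\claim{$\E\|\tilde p_\ell-p_\ell\|_2^2\le9S^2/r$ for every $\ell$.}

Run $N_\ell$ twice with the same $T$ and independent sources. The joint law of the outcomes is $\E[\tilde p_\ell\otimes\tilde p_\ell]$. Each source chooses an index $\alpha$, uniformly in $[r]$ or $[n]$. It also chooses a uniform $g\in F$ if it is non-branching, and we put $g=e$ otherwise. These choices are independent of $T$. Except with probability
\[
\frac1r\binom{2S}2+\frac{2S}r\le\frac{3S^2}r,
\]
sources of the same sort have distinct indices and no source is at an exceptional point. For each such choice, the agents read $T$ at the sites $(\alpha,g)$ and $(\alpha,gs)$. These are the images of the sites in (I2) under a symmetry with $g_\alpha=g$. By (I1) and (I2), the outcomes then have law $p_\ell\otimes p_\ell$.

Thus $\E[\tilde p_\ell\otimes\tilde p_\ell]$ is within $3S^2/r$ of $p_\ell\otimes p_\ell$, and $\E\tilde p_\ell$ is within the same distance of $p_\ell$. We finish with the second-moment argument of \cite{NW,Gitton}:
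\[
\E\|\tilde p_\ell-p_\ell\|_2^2
=\big(\E\|\tilde p_\ell\|_2^2-\|p_\ell\|_2^2\big)-2\langle p_\ell,\E\tilde p_\ell-p_\ell\rangle
\le\frac{3S^2}r+\frac{6S^2}r .
\]
Here the first bracket is a difference between two probabilities that the runs agree, and the second term is bounded using $0\le p_\ell\le1$.

\claim{for a branching sort, the distance $\varepsilon_s$ between $\nu_s$ and $\nu_{\bar s}\tp$ satisfies $\E\varepsilon_s\le R(r)/\sqrt n$.}

Write $\nu_s-\nu_{\bar s}\tp=\frac1n\sum_\alpha Y_\alpha$, where
\[
Y_\alpha=\delta_{(\tau(\alpha,e),\,\tau(\alpha,s))}-\delta_{(\tau(\alpha,\bar s),\,\tau(\alpha,e))}.
\]
Consider the symmetry that multiplies copy $\alpha$ of this sort by $\bar s$ and fixes all other sites. It turns the first term of $Y_\alpha$ into the second. For $\beta\ne\alpha$ it leaves $Y_\beta$ unchanged, because an entry of a profile involves only one branching site. Hence (I1) gives $\E\langle Y_\alpha,Y_\beta\rangle=0$. As $\|Y_\alpha\|_2^2\le2$, we obtain $\E\|\nu_s-\nu_{\bar s}\tp\|_2^2\le2/n$. The claim follows from the Cauchy--Schwarz inequality in dimension at most $R(r)^2$.

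\medskip
Let $\varepsilon$ be the sum of all the $\varepsilon_s$. The measures $\nu'_s=(\nu_s+\nu_{\bar s}\tp)/2$ satisfy $\nu'_{\bar s}=(\nu'_s)\tp$. They are within $\varepsilon/2$ of the $\nu_s$, whose first marginal is $\mu_\sigma$. Lemma~\ref{lem:repair} gives admissible sources $\gamma_s$ within $3\varepsilon/2$ of the $\nu_s$. The source $\nu_0$ is already faithful. We now have a model, whose distributions $\hat p_\ell$ are within $3S\varepsilon/2$ of the $\tilde p_\ell$. The two claims give
\[
\E\sum_\ell\|\hat p_\ell-p_\ell\|_1\le C_\cN\Big(\frac1{\sqrt r}+\frac{R(r)}{\sqrt n}\Big),
\]
where $C_\cN$ depends only on the scenario. Some value of $T$ attains this bound. For $p\in\cI_\infty(\cN)$, let $n\to\infty$ and then $r\to\infty$, which shows that $p\in\cL(\cN)$. If no sort is branching, the second term is absent and we take $r=n$.
\end{proof}

\section{Correlated Sleeper: proofs}
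\label{app:sleeper}

\subsection{Rounding Gaussian answers}

\begin{lemma}
\label{lem:round}
For each $N\ge2$ there is an odd step function $\rho_N:\R\to[-N,N]$ with $2N-1$ values, all rational, that has the following property. Let $Z,Z'$ be jointly Gaussian with mean $0$, variance $1$ and covariance $c$, and put $v_N=\E\rho_N(Z)^2>0$. Then
\[
\big|v_N^{-1}\,\E[\rho_N(Z)\rho_N(Z')]-c\big|\le40/N^2 .
\]
\end{lemma}

\begin{proof}
Given $z$, let $u=|z|/(1+|z|)$ and $u_0=\lfloor Nu\rfloor/N$. Put $\rho_N(z)=\operatorname{sign}(z)\,u_0/(1-u_0)$. Then
\[
|z-\rho_N(z)|=\frac{u-u_0}{(1-u)(1-u_0)}\le\frac{(1+|z|)^2}N .
\]
Since $\E(1+|Z|)^4=10+12\sqrt{2/\pi}<20$, we get $\E(Z-\rho_N(Z))^2\le20/N^2$.

Decompose $\rho_N(Z)/\sqrt{v_N}=\lambda Z+h(Z)$ with $\E[Zh(Z)]=0$. Then $\E h(Z)^2=1-\lambda^2$. This is also the squared $L^2$ distance from $Z$ to the line spanned by $\rho_N(Z)$, so $1-\lambda^2\le20/N^2$. As $\E[Z'\mid Z]=cZ$, the variable $h(Z)$ is orthogonal to $Z'$. Likewise $h(Z')$ is orthogonal to $Z$. The normalized covariance thus equals $\lambda^2c+\E[h(Z)h(Z')]$, which is within $2(1-\lambda^2)$ of $c$.
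\end{proof}

\subsection{The quantum correspondence}

We write $\operatorname{cone}(\mathcal Q)=\{\lambda c:\lambda\ge0,\ c\in\mathcal Q\}$. For $\mathcal Q=\Qt$ this cone is closed, since $\Qt$ is compact and $c_{00}=1$ on it.

\begin{proof}[Proof of Theorem~\ref{th:quantum}]
(a) Consider a finite reversible model with answers $\pm1$. The $\pi_s$ are involutions. Substituting $\pi_sx$ for $x$ gives
\[
\E[A(x,y)A(\pi_sx,\pi_ty)]=\E[A(\pi_sx,y)A(x,\pi_ty)]=\E[a_sb_t],
\]
where $a_s=A(x,y)A(\pi_sx,y)$ and $b_t=A(x,y)A(x,\pi_ty)$. Since $a_0=b_0=1$, the table is local. By Lemma~\ref{lem:finite}, this extends to $\cL(\cS_{k,2})$.

Conversely, take a distribution on the set $\Lambda$ of sign assignments $(a^\lambda,b^\lambda)$. A hidden value consists of a label $\lambda$ with this distribution and independent uniform signs $(\xi_j,\zeta_j)_{j\in\Lambda}$. Source $s$ keeps the label and multiplies each $\xi_j$ by $a_s^j$ and each $\zeta_j$ by $b_s^j$. This is a measure-preserving involution, so it defines a symmetric source. Put $A(x,y)=\xi_{\lambda(x)}(x)\,\zeta_{\lambda(x)}(y)$. The answers are unbiased and their product is $a_s^{\lambda(x)}b_t^{\lambda(x)}$.

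\medskip
(b) We prove two claims for an arbitrary score $f$. Part (b) follows, because $C^f(p)_{00}=1$ when $f$ is standardized.

\claim{if $p\in\cL(\cS_{k,d})$, then $C^f(p)\in\operatorname{cone}(\Qt)$.}

It suffices to consider a finite reversible model. Define unitaries on $L^2(\mu)$ by $(P_s\chi)(\pi_sx)=\chi(x)$. They are self-adjoint, and $P_0=1$. With $\psi=f\circ A\in L^2(\mu)\otimes L^2(\mu)$, we have $C^f(p)_{st}=\langle\psi|P_s\otimes P_t|\psi\rangle$.

\claim{if $p\in\cI_\infty(\cS_{k,d})$, then $C^f(p)\in\operatorname{cone}(\Qc)$.}

Let $\Gamma$ be the group of the single sort. From a table at level $n\ge2$, form the random field $X(g,h)=T_A((1,g),(2,h))$, extended by a constant outside the window. The space $[d]^{\Gamma\times\Gamma}$ is compact and metrizable, so the laws of these fields have a weak limit point $m$ as $n\to\infty$. A finite subset of $\Gamma\times\Gamma$ and any given translate of it lie in the window for large $n$. Hence (I1) shows that $m$ is invariant under left translations by $\Gamma\times\Gamma$. By (I2), the pair $(X(e,e),X(s,t))$ has law $p_{st}$ under $m$.

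Translation by $(s,e)$ and by $(e,t)$ induces unitary involutions $U_s$ and $V_t$ of $L^2(m)$, and each $U_s$ commutes with each $V_t$. For $\psi=f(X(e,e))$ we have $U_sV_t\psi=f(X(s,t))$. Therefore $C^f(p)_{st}=\langle\psi|U_sV_t|\psi\rangle$.

\medskip
(c) Suppose first that $c_{st}=\langle\psi|U_s\otimes V_t|\psi\rangle$, with self-adjoint involutions on finite-dimensional spaces $\mathcal H$ and $\mathcal H'$. Let $\Omega=(\mathcal H\oplus\mathcal H')^J$ with the standard complex Gaussian measure, and write its points as $(\xi_j,\zeta_j)_{j\le J}$. Source $s$ applies $U_s\oplus V_s$ to every component. This is a measure-preserving involution. Put
\[
Z_J(x,y)=\sqrt{\frac2J}\sum_{j=1}^J\operatorname{Re}\big\langle\psi\,\big|\,\xi_j(x)\otimes\zeta_j(y)\big\rangle,\qquad A=\rho\circ Z_J .
\]
The vector $w=\xi_j(x)\otimes\zeta_j(y)$ satisfies $\E|w\rangle\langle w|=1$, and its law is invariant under multiplication by phases. Thus $2\,\E[\operatorname{Re}\langle\psi|w\rangle\operatorname{Re}\langle\chi|w\rangle]=\operatorname{Re}\langle\psi|\chi\rangle$ for all vectors $\psi,\chi$. Taking $\chi=(U_s\otimes V_t)\psi$, we see that $(Z_J(x,y),Z_J(x',y'))$ is a normalized sum of $J$ independent, identically distributed centered pairs with unit variances and covariance $c_{st}$.

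By the central limit theorem, this pair converges in law to $(Z,Z')$. The function $\rho$ has finitely many discontinuities and $Z,Z'$ have no atoms, so the outcome distributions converge to $p^{c,\rho}$. For the same reason $p^{c,\rho}$ is continuous in $c$. Hence $p^{c,\rho}\in\cL(\cS_{k,d})$ for all $c\in\Qt$.

Now let $c\in\Qc$, realized with involutions. The $U_s$ and the $V_t$ extend to unitary representations $g\mapsto U_g$ and $h\mapsto V_h$ of $\Gamma$ that commute with each other. Let $G$ be the centered real Gaussian field on $\Gamma\times\Gamma$ with the positive semidefinite covariance
\[
\E[G(g,h)G(g',h')]=\operatorname{Re}\langle U_gV_h\psi\,|\,U_{g'}V_{h'}\psi\rangle .
\]
Since $(g,h)\mapsto U_gV_h$ is a unitary representation, the law of $G$ is invariant under left translations. Take independent copies $G_{\alpha\beta}$ for $(\alpha,\beta)\in[n]^2$, and define
\[
T_A\big((\alpha,g),(\beta,h)\big)=\rho\big(G_{\alpha\beta}(g,h)\big).
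\]
A symmetry permutes the copies and translates each of them, so (I1) holds. In (I2), different networks of the union read different copies. The network $(s,t)$ reads its copy at $(e,e)$ and $(s,t)$, where the covariance is $c_{st}$. So (I2) holds for $p^{c,\rho}$ at every level.

\medskip
(d) Apply (c) and Lemma~\ref{lem:round} with $N=\lceil d/2\rceil$, identifying the $2N-1\le d$ values of $\rho_N$ with answers. Dividing these values by $\sqrt{v_N}$ gives a standardized score, and $40/N^2\le160/d^2$.
\end{proof}

\subsection{Uncomputability}

We use the following form of $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}. It is due to Dong et al.\ \cite[Theorem 6.10]{DFN}; see \cite[Theorem 2.2 and Section 1]{CM} for this formulation. A strategy is \emph{synchronous} if the two players never give different answers to the same question.

\begin{fact}
\label{fact:mip}
There are an integer $q$ and an algorithm that maps each Turing machine $\M$ to a two-player game with a finite common question set, a rational question distribution and answers in $[q]$, with the following properties. If $\M$ halts, synchronous finite-dimensional projective strategies win with probability arbitrarily close to $1$. Otherwise, every finite-dimensional quantum strategy wins with probability at most $1/2$.
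\end{fact}

We first convert these games to two-outcome Bell expressions while keeping a constant gap. The idea of treating each question--answer pair as a separate projection is familiar from independent set games, see \cite{MSS}. For a matrix $B$, write $B(c)=\sum_{s,t}B_{st}c_{st}$.

\begin{lemma}
\label{lem:bell}
There are a constant $\eta>0$ and an algorithm that maps each $\M$ to an even integer $k$ and a rational matrix $B$ with $\sum_{s,t}|B_{st}|=1$, such that $\max_{\Qt}B\ge\eta$ if $\M$ halts and $\max_{\Qt}B\le0$ otherwise.
\end{lemma}

\begin{proof}
Take the game of Fact~\ref{fact:mip}. The Bell settings are the pairs $(i,a)$ of a question and an answer, with one unused setting added if needed to make $k$ even. It suffices to consider finite-dimensional realizations by involutions. Define projections
\[
E_{ia}=\tfrac12(1+U_{ia})\otimes1,\qquad F_{ia}=1\otimes\tfrac12(1+V_{ia}).
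\]
Write $\langle\cdot\rangle$ for expectation in $\psi$. For settings $s,t$ we have
\[
\langle E_sF_t\rangle=\tfrac14(c_{00}+c_{s0}+c_{0t}+c_{st}),\qquad
\langle(E_s-F_s)^2\rangle=\tfrac12(c_{00}-c_{ss}).
\]
Let $\Pi_{ij}$ be the sum of $E_{ia}F_{jb}$ over the answers $(a,b)$ that win on the questions $(i,j)$. With $K=32q^8$, put
\begin{align*}
\delta_i&=\sum_a\langle(E_{ia}-F_{ia})^2\rangle+\sum_{a\ne b}\langle E_{ia}F_{ib}\rangle,\\
B^\circ(c)&=\E_{i,j}\big[\langle\Pi_{ij}\rangle-K(\delta_i+\delta_j)\big]-\tfrac34c_{00},
\end{align*}
where the average is over the question distribution. This is a rational linear form in $c$. The absolute values of its coefficients sum to at most $q^2(1+2K)+1$. It is nonzero, as it equals $-3/4$ when all the projections vanish.

If $\M$ halts, a synchronous projective strategy has $\delta_i=0$ for all $i$. Hence $\max_{\Qt}B^\circ\ge1/4$.

\claim{if $\M$ does not halt, then $B^\circ\le0$ on $\Qt$.}

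All terms of $\delta_i$ are nonnegative. For $a\ne b$, we therefore have
\[
\|E_{ib}E_{ia}\psi\|\le\|E_{ib}F_{ia}\psi\|+\|(E_{ia}-F_{ia})\psi\|\le2\sqrt{\delta_i}.
\]
Let $\Sigma_i=\sum_aE_{ia}$ and $R_i=\max(1,\Sigma_i)^{-1/2}$, defined by functional calculus. Note that $\Sigma_i^2-\Sigma_i=\sum_{a\ne b}E_{ib}E_{ia}$, and that $|1-\max(1,z)^{-1/2}|\le|z^2-z|$ for $z\ge0$. It follows that
\[
\|(1-R_i)\psi\|\le\|(\Sigma_i^2-\Sigma_i)\psi\|\le2q^2\sqrt{\delta_i}.
\]
Define $R'_j$ from the $F_{jb}$ in the same way. It satisfies the same bound with $\delta_j$.

The positive operators $R_iE_{ia}R_i$ sum over $a$ to at most $1$. Adding the remainder to one of them gives a measurement for the first player. We do the same for the second player. The resulting strategy wins with probability at most $1/2$, and the remainders contribute nonnegative terms. Thus the vectors $\psi_{ij}=R_iR'_j\psi$ satisfy $\E_{i,j}\langle\psi_{ij}|\Pi_{ij}|\psi_{ij}\rangle\le1/2$.

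Now $\|\Pi_{ij}\|\le q^2$, $\|\psi_{ij}\|\le1$ and $\|\psi_{ij}-\psi\|\le2q^2(\sqrt{\delta_i}+\sqrt{\delta_j})$. Hence
\[
\langle\Pi_{ij}\rangle\le\langle\psi_{ij}|\Pi_{ij}|\psi_{ij}\rangle+4q^4\big(\sqrt{\delta_i}+\sqrt{\delta_j}\big).
\]
Since $4q^4\sqrt\delta-K\delta\le4q^8/K=1/8$ for all $\delta\ge0$, we get $B^\circ\le\frac12+\frac18+\frac18-\frac34=0$.

\medskip
Normalizing $B^\circ$ proves the lemma, with $\eta^{-1}=4(q^2(1+2K)+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:uncomputable}]
Fix $N\ge2$ with $40/N^2\le\eta/2$, and a rational number $\eta_1$ with $0<\eta_1\le v_N\eta/2$. Let the answers be the $d_0=2N-1$ values of $\rho_N$, and let $f(a)=a$. Take $B$ from Lemma~\ref{lem:bell}.

If $\M$ does not halt, then $B(C^f(p))\le0$ for all $p\in\cL(\cS_{k,d_0})$, because $C^f(p)\in\operatorname{cone}(\Qt)$. The constant answer $0$ attains equality. If $\M$ halts, choose $c\in\Qt$ with $B(c)\ge\eta$. By Theorem~\ref{th:quantum}(c), the family $p=p^{c,\rho_N}$ lies in $\cL(\cS_{k,d_0})$. By Lemma~\ref{lem:round},
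\begin{equation}
\label{eq:yes}
B(C^f(p))\ge v_N\big(\eta-40/N^2\big)\ge\eta_1 .
\end{equation}

The game $G_\M$ picks $(s,t)$ with probability $|B_{st}|$. It accepts the answers $a,b$ with probability $\frac12+\operatorname{sign}(B_{st})\,ab/(2N^2)$. The overall acceptance probability is $\frac12+B(C^f(p))/(2N^2)$. The theorem follows with $\varepsilon_0=\eta_1/(2N^2)$.
\end{proof}

\subsection{Heralding}

\begin{proof}[Proof of Theorem~\ref{th:herald}]
Given a finite reversible model, divide $[0,1]$ into equal intervals labelled by $\Omega$. Let $A$ act on the labels, and let $H_s$ click when the labels of its two inputs are related by the involution $\pi_s$. Given either input, the click probability is $1/|\Omega|$, so the heralds are $0$-balanced. The conditional distributions are those of the model. By Lemma~\ref{lem:finite}, $\omega(G)\le\omega_\delta(G)$.

Conversely, take any $\delta$-balanced heralds. Conditioned on the clicks, the pairs $(x,x')$ and $(y,y')$ are independent. For $s\ge1$, the law $\nu_s$ of the first pair has the symmetric density $(H_s(x,x')+H_s(x',x))/(2\kappa_s)$. Its marginal density is the average of
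\[
x\mapsto\frac1{\kappa_s}\int H_s(x,x')\,dx'\qquad\text{and}\qquad x\mapsto\frac1{\kappa_s}\int H_s(x',x)\,dx' .
\]
Both functions have mean $1$, and by \eqref{eq:balanced} they have variance at most $\delta$. The marginal of $\nu_s$ is thus within $\sqrt\delta/2$ of the uniform measure. Lemma~\ref{lem:repair} gives symmetric sources $\gamma_s$ with uniform marginals, each within $\sqrt\delta$ of $\nu_s$. Using them with the same $A$ changes each $p_{st}$ by at most $2\sqrt\delta$. Hence $\omega_\delta(G)\le\omega(G)+2\sqrt\delta$. The last assertion follows from Theorem~\ref{th:uncomputable}.
\end{proof}

\section{Non-convergence with two branching inputs}
\label{app:nonconvergence}

We simulate $k$ source types with a fixed number of them. A hidden value will carry a label in $[k]$. Two types move the label, and a third applies the source that the label names. The agent announces the labels of her inputs, which lets us test this behavior.

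\begin{proof}[Proof of Theorem~\ref{th:nonconvergence}]
Let $A$ have a left input of branching sort $\sigma$ and a right input of branching sort $\sigma'$. For each $s\in D_\sigma\cup\{0\}$ and $t\in D_{\sigma'}\cup\{0\}$, take the network \eqref{eq:sleeper} with two agents using $A$. Each further input of $A$ is fed by its own faithful source, shared by the two agents. This is the fixed list of networks.

Given $\M$, take $k$ and $B$ from Lemma~\ref{lem:bell}. Take $N$, $d_0$ and $\eta_1$ from the proof of Theorem~\ref{th:uncomputable}.

\emph{Roles of the types.} Choose an \emph{active} type $\star\in D_\sigma$, symmetric if possible. The set $D_\sigma\setminus\{\star,\bar\star\}$ has at least two elements, since $|D_\sigma|\ge3$ and $|D_\sigma|$ is even when there is no symmetric type. This set therefore contains either a pair $m\ne\bar m$ or two symmetric types. We call these the \emph{moving} types and let them act on the cycle $[k]$. In the first case they act as the two rotations by one step. In the second case they act as the two alternating perfect matchings, which exist because $k$ is even. For each $i<k$, choose a moving type $m_i$ that sends $i$ to $i+1$. Choose $\star'$ and $m'_j$ for $\sigma'$ in the same way, making identical choices if $\sigma'=\sigma$.

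\emph{The linear function.} The $d=k^2d_0$ outcomes are the triples $(i,j,a)$, where $i,j\in[k]$ and $a$ is a value of $\rho_N$. Let $f_{ij}(i',j',a)$ equal $ka$ if $(i',j')=(i,j)$, and $0$ otherwise.

Consider any finite reversible model. Let $\mathcal H'$ be the $L^2$ space of the right input, and $\mathcal H$ the $L^2$ space of all other inputs. Put
\[
\psi_{ij}=f_{ij}\circ A\in\mathcal H\otimes\mathcal H',\qquad\text{so that }\|\psi_{ij}\|\le kN .
\]
Let $P_s$ be the unitary on $\mathcal H$ given by $(P_s\chi)(\pi_sx)=\chi(x)$ on the left input, with the further inputs held fixed. Define $P'_t$ on $\mathcal H'$ likewise. We have $P_s^*=P_{\bar s}$ and
\begin{equation}
\label{eq:observed}
\langle\psi_{i'j'}|P_s\otimes P'_t|\psi_{ij}\rangle=\sum_{o,o'}f_{ij}(o)f_{i'j'}(o')\,p_{st}(o,o').
\end{equation}
Put $O_0=1$ and $O_i=(P_\star+P_{\bar\star})/2$ for $i\ge1$. Define $O'_j$ likewise, and write $\hat\imath=\max(i,1)$. For $0\le i,j\le k$, let
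\[
\tilde c_{ij}=\langle\psi_{\hat\imath\hat\jmath}|O_i\otimes O'_j|\psi_{\hat\imath\hat\jmath}\rangle,
\]
and define the penalty
\[
\Delta=\sum_{i=1}^{k-1}\sum_{j=1}^k\big\|(P_{m_i}\otimes1)\psi_{ij}-\psi_{i+1,j}\big\|^2
+\sum_{i=1}^k\sum_{j=1}^{k-1}\big\|(1\otimes P'_{m'_j})\psi_{ij}-\psi_{i,j+1}\big\|^2 .
\]
By \eqref{eq:observed} and unitarity, $\tilde c$ and $\Delta$ are rational linear functions of $p$, with coefficients that do not depend on the model. Put
\[
\Phi^\circ=B(\tilde c)-K'\Delta,\qquad K'=8k^4N^2/\eta_1,\qquad\Phi=2\Phi^\circ/\eta_1 .
\]

\claim{if $\M$ halts, then $\max_{\cL(\cN_d)}\Phi^\circ\ge\eta_1$.}

Take a finite reversible model of $\cS_{k,d_0}$, with alphabet $\Omega$, involutions $\pi_1,\dots,\pi_k$, strategy $A_0$ and distributions $p^{(0)}$. Give both sorts the alphabet $[k]\times\Omega$. The moving types act on the label as above. The active type and its reverse act by the involution $(i,x)\mapsto(i,\pi_ix)$. All other types act trivially, and all other sorts have one-point alphabets. Let
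\[
A\big((i,x),(j,y)\big)=\big(i,j,A_0(x,y)\big),
\]
ignoring any further inputs. Then $\Delta=0$. Each pair of labels has probability $1/k^2$, so $\tilde c=C^f(p^{(0)})$ with $f(a)=a$. The claim follows from \eqref{eq:yes} and Lemma~\ref{lem:finite}.

\claim{if $\M$ does not halt, then $\Phi^\circ\le\eta_1/2$ on $\cL(\cN_d)$.}

It suffices to consider a finite reversible model. Let $W_1=1$ and $W_{i+1}=P_{m_i}W_i$, and define $W'_j$ likewise. Moving from $(1,1)$ to $(i,j)$ takes fewer than $2k$ steps, and each step contributes an error of at most $\sqrt\Delta$. Hence
\[
\|(W_i\otimes W'_j)\psi_{11}-\psi_{ij}\|\le2k\sqrt\Delta .
\]
The operators $U_i=W_{\hat\imath}^*O_iW_{\hat\imath}$ and $V_j=(W'_{\hat\jmath})^*O'_jW'_{\hat\jmath}$ are self-adjoint contractions with $U_0=V_0=1$. The matrix $c_{ij}=\langle\psi_{11}|U_i\otimes V_j|\psi_{11}\rangle$ thus lies in $\operatorname{cone}(\Qt)$, so $B(c)\le0$. Moreover $|\tilde c_{ij}-c_{ij}|\le2\cdot kN\cdot2k\sqrt\Delta$. Since $\sum_{i,j}|B_{ij}|=1$,
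\[
\Phi^\circ\le4k^2N\sqrt\Delta-K'\Delta\le\frac{4k^4N^2}{K'}=\frac{\eta_1}2 .
\]

The two claims give the stated bounds on $\Phi$. Finally, suppose that an algorithm could list, given $d$, compact semialgebraic sets with intersection $\cL(\cN_d)$. For each $n$, we could decide by Tarski's theorem whether the first $n$ sets have a common point with $\Phi\ge2$. If $\M$ halts, they always do. If $\M$ does not halt, compactness shows that for some $n$ they do not. Running this search in parallel with $\M$ would decide the halting problem. So no such algorithm exists. Since the sets $\cI_n(\cN_d)$ can be listed, their intersection differs from $\cL(\cN_d)$ for some $d$.
\end{proof}

\end{document}
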